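\documentclass{article}
\usepackage[a4paper,total={6in,10in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Viol}{\mathrm{Viol}}
\newcommand{\pos}[1]{\|#1\|_{+}}

\title{Online Allocation with Two-sided Resource Constraints:\\
Narrow Windows and the Optimal Price of Feasibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the online allocation of $T$ i.i.d.\ requests when the total consumption of each of $K$ resources must fall between a lower and an upper bound. Zhang et al.\ (2021) obtained the competitive ratio $1-O(\varepsilon/\xi^*)$ with failure probability $\varepsilon$, provided that their measure of feasibility $\xi^*$ is $\Omega(\sqrt\varepsilon)$. We obtain this ratio for every unknown $\xi^*\ge8\varepsilon$, and we violate a constraint with probability at most $(\varepsilon/K)^{\xi^*/\varepsilon}$. More generally, we replace $\xi^*$ by a steering margin $\kappa$, which can be large even when the two bounds coincide. We show that the best worst-case expected ratio compatible with a small infeasibility probability $\delta$ is $1-\Theta\big(\sqrt{\ln(2K)}/\kappa+\ln(1/\delta)/\kappa^2\big)$. When the upper bounds and $\kappa^2$ are of order $T$, our algorithm needs the two bounds to be only $O(\ln(K/\delta))$ apart, whereas earlier guarantees need a gap of order at least $\sqrt T$. A gap logarithmic in $K$ is necessary.
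\end{abstract}

\section{Introduction}

In online resource allocation, requests arrive one at a time, and each must be assigned at once to a channel that earns revenue and consumes resources. When the only constraints are capacities and the input is stochastic, the optimal competitive ratio is well understood \citep{awy,krtv,djsw}. Delivery contracts and fairness rules also impose lower bounds, so that the consumption of resource $k$ must end in a \emph{window} $[L_k,U_k]$. Rejecting requests protects a capacity, but no such action protects a lower bound. In general, feasibility can only be promised with some probability.

\citet{zhang} gave such a promise. Their measure of feasibility $\xi^*$ is the largest fraction of the horizon by which all lower bounds can be raised while the expected instance stays feasible. Suppose that a granularity parameter is $O(\varepsilon^2/\ln(K/\varepsilon))$ and that $\xi^*\ge\frac{\sqrt\varepsilon}{1-\sqrt\varepsilon}+4\sqrt\varepsilon+\varepsilon$. Their Theorem~5.3 gives an algorithm that, with probability $1-\varepsilon$, is feasible and earns a fraction $1-O\big(\varepsilon/(\xi^*-4\sqrt\varepsilon-\varepsilon)\big)$ of the expected LP optimum. This theorem has two limitations. It forces $\varepsilon=\Omega(T^{-1/2})$, so every window must have width $\Omega(T^{3/4})$. It also ties the probability of breaking a contract to the revenue loss, although one usually wants the former to be far smaller.

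In this paper, we remove both limitations. An algorithm that observes its own consumption does not need one policy with slack in every constraint. At any moment, each resource is running either ahead or behind, and it is enough to be able to push each resource in the direction it currently needs. We measure this ability by a \emph{steering margin} $\kappa$, counted in standard deviations. We speak of the \emph{linear regime} when $U_k=\Theta(T)$ for all $k$ and $\kappa=\Theta(\sqrt T)$. Our contributions are the following.
\begin{enumerate}
\item We give an algorithm without tuning parameters whose expected ratio is $1-O(\sqrt{\ln(2K)}/\kappa)$ and whose final violation has an exponential tail (Theorem~\ref{thm:steer}). In the linear regime the violation is $O(\ln(2K/\delta))$ with probability $1-\delta$, independently of $T$, even when $L_k=U_k$.
\item Running it on slightly narrower windows gives exact feasibility with probability $1-\delta$ and expected ratio
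\begin{equation}\label{eq:rate}
1-O\bigg(\frac{\sqrt{\ln(2K)}}{\kappa}+\frac{\ln(1/\delta)}{\kappa^2}\bigg)
\end{equation}
(Theorem~\ref{thm:main} and Corollary~\ref{cor:delta}). In the linear regime, windows of width $O(\ln(2K/\delta))$ suffice. In the setting of \citet{zhang}, we need only $\xi^*\ge8\varepsilon$, and the infeasibility probability falls from $\varepsilon$ to $(\varepsilon/K)^{\xi^*/\varepsilon}$ (Corollary~\ref{cor:source}).
\item Both terms of \eqref{eq:rate} are necessary, even with a known distribution and wide windows (Theorem~\ref{thm:lb}). Our condition on the windows is tight in the worst case when $\delta\ge K^{-O(1)}$ (Theorem~\ref{thm:window}).
\end{enumerate}

\section{Related Works}

For capacities alone, \citet{djsw} and \citet{krtv} obtain essentially the ratio $1-O(\sqrt{\ln(2K)/\min_kU_k})$, matching a lower bound of \citet{awy}. We borrow a technique from each. Like \citet{djsw} and \citet{zhang}, we minimize an exponential potential and compare the result with a policy that knows the distribution. Like \citet{krtv}, we solve a sample LP that contains the current request and analyze the decisions backwards in time.

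Most work on lower bounds permits some violation. \citet{lobos} obtain $O(\sqrt T)$ regret and violation, and \citet{balseiro} treat fairness through a regularizer. In the more general random-order model, \citet{ad} allow convex constraints and obtain expected violation $O(\sqrt{T\ln K})$. In the same model, \citet{gm} find $\varepsilon$-feasible, $(1-\varepsilon)$-optimal solutions of stable packing/covering LPs whose right-hand sides and optimum are $\Omega(\varepsilon^{-2}\ln(K/\delta))$. Recently, \citet{chiefari} obtained $\widetilde O(\sqrt T)$ regret and violation for general constraints with an unknown Slater parameter. In online convex optimization, \citet{wei} and \citet{yu} obtain similar rates without Slater's condition. One can turn such guarantees into exact feasibility by tightening the constraints by the violation bound. That route needs windows of width $\Omega(\sqrt T)$, and it pays for reliability at the rate $\sqrt{\ln(1/\delta)/T}$. In the linear regime, the rate in \eqref{eq:rate} is $\ln(1/\delta)/T$.

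The closest precedent for our horizon-free violation is \citet{freund}. For balls into bins with a known uniform distribution, they show that $O(\sqrt T)$ costly interventions near the end leave an $O(1)$ expected imbalance. Their work builds on \citet{ptw}, who use the negative drift of an exponential potential. We use both ideas, for arbitrary unknown distributions, revenues and consumptions. Finally, the steering margin is a quantitative, variance-scaled form of the regularity condition of \citet{robinson}.

\section{Preliminaries and Assumptions}

Throughout, $c$ and $C$ are positive absolute constants whose values may change between occurrences.

\subsection{The Two-sided Allocation Model}

Let $\K=\{1,\dots,K\}$ be the resources, $\mathcal J$ a finite set of request types and $\mathcal I$ a finite set of channels. Serving type $j$ through channel $i$ earns $w_{ij}\in[0,\bar w]$ and consumes the vector $a_{ij}$. As in \citet{zhang}, the largest consumption of each resource is known, and we scale it to one, so $a_{ij}\in[0,1]^K$. A channel $\perp$ earns and consumes nothing.

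\begin{assumption}\label{as:iid}
The $T$ requests are drawn independently from an unknown distribution $(p_j)_{j\in\mathcal J}$. The revenues and consumptions of a request are revealed when it arrives. The algorithm knows $T$ and the bounds $0\le L_k\le U_k$, where $U_k>0$.
\end{assumption}

Write $R$ for the total revenue and $A_k$ for the total consumption of resource $k$. The outcome is \emph{feasible} if $L_k\le A_k\le U_k$ for all $k$. Put $l_k=L_k/T$ and $u_k=U_k/T$.

A \emph{policy} $x$ assigns to each type $j$ a distribution $(x_{ij})_i$ over channels. Its mean consumption is $\mu(x)=\sum_{i,j}p_jx_{ij}a_{ij}$, and the set $M$ of all such vectors is compact and convex. The benchmark is the expected LP
\begin{equation}\label{eq:lp}
W_0=\max_x\Big\{T\sum_{i,j}p_jx_{ij}w_{ij}\ :\ l\le\mu(x)\le u\Big\}.
\end{equation}
Let $x^*$ be an optimal policy and let $v=W_0/T$. We assume $v>0$ whenever we discuss revenue. Following \citet{zhang}, the competitive ratio is $\E[R]/W_0$, and $\xi^*$ is the largest $\xi$ such that some $\mu\in M$ has $l_k+\xi\le\mu_k\le u_k$ for all $k$.

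\subsection{The Steering Margin}

\begin{assumption}\label{as:steer}
There is a number $\kappa\in(0,\sqrt T]$ such that, for every $H\subseteq\K$, some $\mu\in M$ satisfies
\begin{equation}\label{eq:kappa}
\sqrt{T\mu_k}\le\sqrt{U_k}-\kappa\quad(k\in H),\qquad
\sqrt{T\mu_k}\ge\sqrt{L_k}+\kappa\quad(k\notin H,\ L_k>0).
\end{equation}
The largest such $\kappa$ is the \textbf{steering margin}.
\end{assumption}

The square roots put large and small resources on a common scale. On that scale, the narrowest window has width
\[
\omega=\min_k\big(\sqrt{U_k}-\sqrt{L_k}\big).
\]
The policy in \eqref{eq:kappa} may depend on $H$, so $\kappa$ is not limited by $\omega$. For example, if $l=u$ is a fixed interior point of $M$, then $\xi^*=\omega=0$ but $\kappa=\Theta(\sqrt T)$. Conversely, a positive $\xi^*$ always gives a steering margin. Let $B=\min\{T,U_1,\dots,U_K\}$.

\begin{proposition}\label{prop:compare}
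If $\xi^*>0$, then $\kappa\ge\xi^*\sqrt B/4$ and $\omega\ge\xi^*\sqrt T/2$.
\end{proposition}
\begin{proof}
Take $\mu\in M$ with $l_k+\xi^*\le\mu_k\le\min\{u_k,1\}$. Then $\sqrt{u_k}-\sqrt{l_k}\ge\sqrt{\mu_k}-\sqrt{l_k}\ge\xi^*/2$. Mixing with $\perp$ shows that $\mu'=(1-\xi^*/2)\mu\in M$. We have $\sqrt{T\mu'_k}\le(1-\xi^*/4)\sqrt{U_k}$. Also $\mu'_k\ge l_k+\xi^*/2$, so $\sqrt{\mu'_k}\ge\sqrt{l_k}+\xi^*/4$. Thus $\mu'$ works for every $H$.
\end{proof}

The next lemma turns one-sided information into two-sided information. In particular, Assumption~\ref{as:steer} makes \eqref{eq:lp} feasible.

\begin{lemma}\label{lem:box}
Let $M'\subset\mathbb R^K$ be compact and convex, and let $\alpha\le\beta$ be vectors. Suppose that, for every $H\subseteq\K$, some $\mu\in M'$ has $\mu_k\le\beta_k$ on $H$ and $\mu_k\ge\alpha_k$ off $H$. Then $M'$ meets the box $[\alpha,\beta]$.
\end{lemma}
\begin{proof}
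Otherwise, strict separation gives $\theta$ with $\theta\cdot\mu>\sum_{\theta_k>0}\theta_k\beta_k+\sum_{\theta_k\le0}\theta_k\alpha_k$ for all $\mu\in M'$. This fails for the point associated with $H=\{k:\theta_k>0\}$.
\end{proof}

\subsection{States and Light Variables}

We use the parameters
\[
\rho=\frac{\kappa}{\sqrt T},\qquad \sigma=\sqrt{\frac BT},\qquad
\Lambda=\ln\big(30(K+1)\big),\qquad n_0=\Big\lceil\frac{\Lambda}{\sigma^2}\Big\rceil .
\]
Only $\rho$ is unknown to the algorithm. Taking $H=\K$ in \eqref{eq:kappa} shows that $\rho\le\sigma\le1$. Also $n_0\le2\Lambda/\sigma^2$ and $4\le\Lambda\le6\ln(2K)$.

There is a \emph{row} $k^+$ for every resource, and a row $k^-$ whenever $l_k>0$. For $a\in[0,1]^K$, define
\[
g_{k^+}(a)=\frac{a_k-u_k}{\sqrt{u_k}},\qquad g_{k^-}(a)=\frac{l_k-a_k}{\sqrt{l_k}} .
\]
Every row $\nu$ has $g_\nu(a)\le1/\sigma$. A \emph{state} $S$ is a finite sum of vectors $g(a)$, and $\pos S=\max\{0,\max_\nu S_\nu\}$. Since $l_k\le u_k$, the entries $S_{k^+}$ and $S_{k^-}$ are never both positive. The \emph{deviation} of a sequence of decisions with consumptions $a_t$ is $\pos{\sum_tg(a_t)}$. Over the whole horizon it equals $\sqrt T\,\Viol$, where
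\[
\Viol=\max\Big\{0,\ \max_k\frac{A_k-U_k}{\sqrt{U_k}},\ \max_{k:L_k>0}\frac{L_k-A_k}{\sqrt{L_k}}\Big\}.
\]

A random variable $Y$ is \emph{$n$-light with constant $D$} if
\[
\ln\E e^{\lambda Y/D}\le\psi_n(\lambda):=\lambda\sqrt{n\Lambda}+\lambda^2n
\qquad\text{for all }0<\lambda\le\sigma .
\]
We say just \emph{$n$-light} when $D$ is an absolute constant. Such a variable has the upper tail of the deviation of $n$ steps of $x^*$. Appendix~\ref{app:conc} collects the rules for working with light variables.

\section{Competitive Algorithms for Narrow Two-sided Constraints}

We build the algorithm in steps, strengthening the guarantee each time. Assumptions~\ref{as:iid} and~\ref{as:steer} hold throughout this section.

\medskip\noindent\emph{\textbf{High-level Overview:}}
\begin{enumerate}
\item A greedy rule that ignores revenue reduces a large deviation at rate $\Omega(\rho)$ per step, without knowing $\rho$ (Section~\ref{sec:greedy}).
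\item A learning routine serves $m$ requests with deviation $O(\sqrt{m\Lambda})$ and nearly optimal revenue (Section~\ref{sec:earn}).
\item When $n$ requests remain, we run the learning routine on at most half of them and then repair its deviation greedily. To leave a final deviation $y$, this round must produce a fluctuation of order $y+\rho n$. Heuristically, this has probability $\exp(-c(y+\rho n)^2/n)\le\exp(-c\rho y)$, whatever $n$ is (Section~\ref{sec:steer}).
\item Narrowing each window by $b$ on the square-root scale absorbs the final violation and costs a fraction $2b/\kappa$ of the benchmark (Sections~\ref{sec:sens} and~\ref{sec:main}).
\end{enumerate}

\subsection{With No Objective}\label{sec:greedy}

For $n\ge n_0$, let $\eta_n=\sqrt{\Lambda/n}\le\sigma$ and
\[
F_n(S)=\frac1{\eta_n}\ln\Big(1+\sum_\nu e^{\eta_nS_\nu}\Big),
\qquad\text{so that}\qquad \pos S\le F_n(S)\le\pos S+\sqrt{n\Lambda}.
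\]
A state is \emph{$n$-safe} if $F_n(S)\le\sqrt{n\Lambda}$. The zero state is $n$-safe. An \emph{$n$-greedy step} from $S$ serves the current request $j$ through a channel $i$ that minimizes $F_n(S+g(a_{ij}))$, and moves to $S+g(a_{ij})$.

An \emph{$n$-run} is a sequence of at most $4n$ steps on fresh requests. Every step from a state that is not $n$-safe is $n$-greedy. Every other step is either $n$-greedy or draws its channel from $x^*$. The kind of each step, and whether to stop, are decided before the next request is seen.

\begin{lemma}\label{lem:run}
Let an $n$-run go from a given state $S$ to the state $S'$, and let $N$ count its steps from states that are not $n$-safe. Then
\[
\pos{S'}+\rho N/8\le\pos S+Y,
\]
where $Y\ge0$ is $n$-light. This remains true conditionally on the request and the $x^*$-draw of any one fixed step.
\end{lemma}
The proof is in Appendix~\ref{app:run}.

\subsection{With Square-root Violation}\label{sec:earn}

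Given requests $j_1,\dots,j_t$ and a number $d$, consider the following LP over policies on the observed types:
\begin{equation}\label{eq:sample}
\max_x\ \sum_{s\le t}\sum_ix_{ij_s}w_{ij_s}
\qquad\text{s.t.}\qquad
\sum_{s\le t}\sum_ix_{ij_s}g_\nu(a_{ij_s})\le d\quad\text{for every row }\nu .
\end{equation}
Ties are broken by a rule that depends only on $d$ and the multiset of requests. Call $m$ \emph{admissible} if $m=(2^{q+1}-1)n_0$ for an integer $q\ge0$. Algorithm~\ref{alg:earn} serves $m$ requests in stages of doubling length.

\begin{algorithm}[ht]
\caption{$\mathrm{Earn}(m)$, for $m=(2^{q+1}-1)n_0$}\label{alg:earn}
\begin{algorithmic}[1]
\STATE Stage $0$: serve $n_0$ requests by $n_0$-greedy steps on an auxiliary state that starts at zero.
\FOR{stage $r=1,\dots,q$}
\STATE Set $h=2^{r-1}n_0$, and relabel the requests of stage $r-1$ as $j_1,\dots,j_h$.
\FOR{$t=h+1,\dots,3h$}
\STATE Receive a new request $j_t$.
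\STATE Let $d_t$ be the least $d\ge\sqrt{h\Lambda}$ for which \eqref{eq:sample} is feasible.
\STATE Solve \eqref{eq:sample} with $d=d_t$, obtaining a policy $x^t$ of value $V_t$.
\STATE Serve $j_t$ through channel $i$ with probability $x^t_{ij_t}$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:earn}
Let $\chi=v/\rho+\sqrt{v\bar w}$, and let $R'$ be the revenue of $\mathrm{Earn}(m)$. The deviation of $\mathrm{Earn}(m)$ and the variable $(mv-R')/\chi$ are both $m$-light. Moreover, $\E[mv-R']\le Cv\sqrt{m\Lambda}/\rho$.
\end{lemma}
The proof is in Appendix~\ref{app:earn}. Its main step uses a hypothetical $h$-run to certify that the sample LP has a good solution at most times $t$. This avoids a union bound over time, and it keeps $\bar w$ out of the expectation bound.

\subsection{With Horizon-free Violation}\label{sec:steer}

In Algorithm~\ref{alg:steer}, $S$ always denotes the sum of $g(a_t)$ over all decisions made so far.

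\begin{algorithm}[ht]
\caption{$\mathrm{Steer}(T,L,U)$}\label{alg:steer}
\begin{algorithmic}[1]
\WHILE{at least $2n_0$ requests remain}
\STATE Start a round: let $n$ be the number of remaining requests, and keep $n$ fixed in this round.
\STATE Run a fresh copy of $\mathrm{Earn}(m)$ with the largest admissible $m\le n/2$.
\STATE Repair: take $n$-greedy steps from $S$ until $S$ is $n$-safe or no request remains.
\ENDWHILE
\STATE Serve any remaining requests by $n_0$-greedy steps from $S$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:steer}
Under Assumptions~\ref{as:iid} and~\ref{as:steer}, Algorithm~\ref{alg:steer} satisfies the following.
\begin{enumerate}
\item[i.] $\Pr(\Viol>b)\le2Ke^{-c\kappa b}$ for every $b\ge0$.
\item[ii.] $\E[R]\ge\big(1-C\sqrt{\ln(2K)}/\kappa\big)W_0$.
\item[iii.] For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
R\ge W_0-C\big(W_0/\kappa+\sqrt{\bar wW_0}\big)\sqrt{\ln(2K/\delta)} .
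\]
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:steer}. The theorem makes no assumption on $\omega$, so it covers equality constraints.

\subsection{Sensitivity Analysis}\label{sec:sens}

For $0<b\le\frac12\min\{\kappa,\omega\}$, put $U_k^b=(\sqrt{U_k}-b)^2$. Put $L_k^b=(\sqrt{L_k}+b)^2$ if $L_k>0$, and $L_k^b=0$ otherwise. Then $L_k^b\le U_k^b$ and $U_k^b>0$. By \eqref{eq:kappa}, the narrowed instance has steering margin at least $\kappa-b\ge\kappa/2$. Let $W^b$ be its LP value.

\begin{lemma}\label{lem:sens}
$(1-2b/\kappa)W_0\le W^b\le W_0$.
\end{lemma}
\begin{proof}
The upper bound is immediate. For the lower bound, we combine the mixing argument of \citet[Theorem~4.2]{zhang} with Lemma~\ref{lem:box}. Let $s=2b/\kappa\le1$ and $M'=T\big((1-s)\mu(x^*)+sM\big)$. Given $H$, take $\mu$ from \eqref{eq:kappa} and let $z$ be the corresponding point of $M'$.

For $k\in H$, we have $T\mu_k\le U_k-\kappa\sqrt{U_k}$, so $z_k\le U_k-2b\sqrt{U_k}\le U_k^b$. For $k\notin H$ with $L_k>0$, we have $z_k\ge L_k+s(2\kappa\sqrt{L_k}+\kappa^2)\ge L_k^b$. If $L_k=0$, then $z_k\ge L_k^b$ trivially. Hence $M'$ meets $[L^b,U^b]$. The resulting policy follows $x^*$ with probability $1-s$, so its value is at least $(1-s)W_0$.
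\end{proof}

\subsection{With No Violation}\label{sec:main}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0>0$ with the following property. Under Assumptions~\ref{as:iid} and~\ref{as:steer}, let $0<b\le\frac12\min\{\kappa,\omega\}$ and run $\mathrm{Steer}(T,L^b,U^b)$.
\begin{enumerate}
\item[i.] The outcome satisfies all the original constraints with probability at least $1-2Ke^{-c_0\kappa b}$.
\item[ii.] $\E[R]\ge\big(1-(2b+C\sqrt{\ln(2K)})/\kappa\big)W_0$.
\item[iii.] For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
R\ge\bigg(1-\frac{2b}\kappa-C\Big(\frac1\kappa+\sqrt{\frac{\bar w}{W_0}}\Big)\sqrt{\ln\frac{2K}\delta}\bigg)W_0 .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:delta}
Let $\delta\in(0,1)$, and suppose that $\kappa\min\{\kappa,\omega\}\ge C\ln(2K/\delta)$ for a large enough $C$.
\begin{enumerate}
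\item[i.] The choice $b=\ln(2K/\delta)/(c_0\kappa)$ is feasible with probability at least $1-\delta$ and has the competitive ratio \eqref{eq:rate}.
\item[ii.] The choice $b=\min\{\omega/2,\sqrt{\ln(2K/\delta)}\}$ does not use $\kappa$. It is feasible with probability at least $1-\delta$ and has competitive ratio $1-O(\sqrt{\ln(2K/\delta)}/\kappa)$.
\end{enumerate}
\end{corollary}

To compare with \citet{zhang}, let $\gamma=\max\{1/B,\bar w/W_0\}$. Their granularity parameter $\gamma_1$ is the maximum of the numbers $1/U_k$, $1/((1-\varepsilon)T-L_k)$ and $\bar w/W$ for some $W\le W_0$. Thus $\gamma\le\gamma_1$.

\begin{corollary}\label{cor:source}
Suppose that $\xi^*\ge8\varepsilon>0$ and $\gamma\le c\varepsilon^2/\ln(K/\varepsilon)$ for a small enough $c$. Choose $b=\varepsilon\sqrt B$, which does not use $\xi^*$. Then the outcome is infeasible with probability at most $(\varepsilon/K)^{\xi^*/\varepsilon}$, and the competitive ratio is at least $1-C\varepsilon/\xi^*$. Moreover, with probability at least $1-\varepsilon$, the outcome is feasible and $R\ge(1-C\varepsilon/\xi^*)W_0$.
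\end{corollary}
The theorem and both corollaries are proved in Appendix~\ref{app:main}.

\medskip\noindent\textbf{Remark}:
\begin{enumerate}
\item In the linear regime, the hypothesis of Corollary~\ref{cor:delta} reads $U_k-L_k=\Omega(\ln(2K/\delta))$. If the windows have width $\Omega(\sqrt T)$ and $K$ is fixed, a constant $b$ gives the ratio $1-O(T^{-1/2})$ with infeasibility probability $e^{-\Omega(\sqrt T)}$.
\item Capacities can be enforced on every sample path by stopping before one would be exceeded. This changes no feasible outcome, so the joint high-probability guarantees on feasibility and revenue persist. The expected revenue falls by at most $T\bar w$ times the infeasibility probability.
\item The improvement has a computational cost. We solve up to two LPs per request, whereas \citet{zhang} solve $O(\ln(1/\varepsilon))$ LPs in total.
\end{enumerate}

\section{Exploring the Limits of Feasibility}

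The two results of this section apply to randomized online algorithms that know the distribution. The first shows that \eqref{eq:rate} is optimal. It also shows that the factor $1/\xi^*$ in the competitive ratio cannot be removed.

\begin{theorem}\label{thm:lb}
Let $K\ge1$, $0<\xi\le1/16$, $0<\delta\le e^{-60}$ and $T\ge\xi^{-2}\ln(2K/\delta)$. There is an instance with $\xi^*=\xi$, $\gamma=1/T$ and $\xi\sqrt{T/2}\le\kappa\le\xi\sqrt T\le\omega$ on which every online algorithm that is feasible with probability at least $1-\delta$ has
\[
\E[R]\le\bigg(1-c\Big(\frac{\sqrt{\ln(2K)}}\kappa+\frac{\ln(1/\delta)}{\kappa^2}\Big)\bigg)W_0 .
\]
\end{theorem}
The proof is in Appendix~\ref{app:lb}. The second result shows that the factor $\ln K$ in our condition on $\kappa\omega$ is needed, even on instances that are feasible in hindsight.

\begin{theorem}\label{thm:window}
Let $K$ be sufficiently large, let $K^{-1/8}\le\xi\le1/8$, and let $T$ be even with $K\le T\le\exp(K^{1/8})$. There is an instance with $K+1$ resources, $\kappa\ge\xi\sqrt T/20$ and $\kappa\omega\ge c\ln K$ that has the following properties. A feasible assignment exists with probability at least $0.99$. Every online algorithm is feasible with probability at most $0.01$.
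\end{theorem}
The proof is in Appendix~\ref{app:window}.

\section{Conclusion}

We have determined, up to constant factors, the worst-case revenue cost of meeting two-sided constraints with probability $1-\delta$ for small $\delta$. We have also shown that, in the linear regime, the required window width does not grow with the horizon. Two questions remain open. We do not know whether the window must grow with $\ln(1/\delta)$ when $\delta$ is smaller than every inverse polynomial in $K$. Also, although Theorem~\ref{thm:main} needs no knowledge of $\kappa$, attaining \eqref{eq:rate} for a prescribed $\delta$ uses $\kappa$, up to a constant factor, to choose $b$.

\appendix

\section{Concentration Tools}\label{app:conc}

We repeatedly use the following supermartingale bound. Let $(X_r)$ be a finite adapted sequence and $(\beta_r)$ a predictable one, with $\sum_r\beta_r\le\beta$ surely. Then
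\begin{equation}\label{eq:super}
\ln\E[e^{X_r}\mid\mathcal F_{r-1}]\le\beta_r\ \text{ for all }r
\qquad\Longrightarrow\qquad \ln\E e^{\sum_rX_r}\le\beta .
\end{equation}
This covers bounded stopping times, by setting later terms to zero. We write $y^+=\max\{y,0\}$.

\begin{lemma}\label{lem:light}\
\begin{enumerate}
\item[i.] Let $n\ge n_0$ and $D\ge0$. Suppose that at most $2K$ variables $Y_\nu$ each satisfy $\E e^{\lambda Y_\nu}\le e^{D\lambda^2n}$ for $\eta_n\le\lambda\le\sigma$. Then $\max_\nu Y_\nu^+$ is $n$-light with constant $D+1$.
\item[ii.] If each $Y_r$ is $n$-light with constant $D_r$ and $s_r>0$, then $\sum_rs_rY_r$ is $n$-light with constant $\sum_rs_rD_r$. Lightness is preserved by decreasing the variable, increasing $n$ or increasing the constant. The number $\sqrt{n\Lambda}$ is $n$-light.
\item[iii.] Let $(Y_r)$ be adapted, and let $Y_r$ be $n_r$-light with constant $D$ given the past, where $n_r\le n$ is predictable. If $\sum_r\sqrt{n_r}\le D'\sqrt n$ surely, with $D'\ge1$, then $\sum_rY_r$ is $n$-light with constant $DD'$.
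\item[iv.] If $Y$ is $n$-light with constant $D$, then $\E Y\le D\sqrt{n\Lambda}$. For $0<p\le\sigma^2n$, we also have $\Pr\big(Y>D(\sqrt{n\Lambda}+2\sqrt{np})\big)\le e^{-p}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), let $Y$ be the maximum. If $\lambda\ge\eta_n$, then $1+2K\le e^\Lambda\le e^{\lambda^2n}$, so $\E e^{\lambda Y}\le e^{(D+1)\lambda^2n}$. Jensen's inequality gives $\ln\E e^{\lambda Y/(D+1)}\le\lambda^2n$. For $\lambda<\eta_n$, Jensen's inequality bounds the same quantity by $(\lambda/\eta_n)\eta_n^2n=\lambda\sqrt{n\Lambda}$.

Part (ii) follows from the convexity of the exponential. For (iii), note that $\sum_r\psi_{n_r}\le D'\psi_n$, and apply \eqref{eq:super} followed by Jensen's inequality. For (iv), use $\lambda\E Y/D\le\psi_n(\lambda)$ with $\lambda\to0$, and Markov's inequality with $\lambda=\sqrt{p/n}$.
\end{proof}

\begin{lemma}\label{lem:mgf}
Let $a\in[0,1]^K$ be random with mean $\mu$, let $\nu$ be a row, and let $0<\lambda\le\sigma$.
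\begin{enumerate}
\item[i.] If $g_\nu(\mu)\le y$ with $y\ge0$, then $\ln\E e^{\lambda g_\nu(a)}\le\lambda^2+2\lambda y$.
\item[ii.] Let $\lambda\le\rho$. Suppose that $\nu=k^+$ and $\sqrt{\mu_k}\le\sqrt{u_k}-\rho$, or that $\nu=k^-$ and $\sqrt{\mu_k}\ge\sqrt{l_k}+\rho$. Then $\ln\E e^{\lambda g_\nu(a)}\le\lambda^2-\lambda\rho$.
\item[iii.] If $w\in[0,\bar w]$ has mean at least $v'\in[0,v]$, then $\ln\E e^{\lambda(v'-w)/\sqrt{v\bar w}}\le\lambda^2/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
By convexity, $\ln\E e^{sa_k}\le\mu_k(e^s-1)$ for every real $s$.

For $\nu=k^+$, take $s=\lambda/\sqrt{u_k}\le1$ and use $e^s-1\le s+s^2$. This gives
\[
\ln\E e^{\lambda g_\nu(a)}\le\lambda g_\nu(\mu)+\lambda^2\mu_k/u_k .
\]
In case (i), substitute $\mu_k/u_k\le1+y/\sqrt{u_k}$ and use $\lambda\le\sqrt{u_k}$. In case (ii), substitute $\mu_k\le u_k-\rho\sqrt{u_k}$.

For $\nu=k^-$, take $s=-\lambda/\sqrt{l_k}$ and use $1-e^{-z}\ge z/(1+z)$ for $z\ge0$. This gives
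\[
\ln\E e^{\lambda g_\nu(a)}\le\lambda\sqrt{l_k}-\frac{\lambda\mu_k}{\sqrt{l_k}+\lambda}.
\]
In case (i), $\mu_k\ge l_k-y\sqrt{l_k}$ bounds the right side by $\lambda(\lambda+y)$. In case (ii), $\mu_k\ge(\sqrt{l_k}+\rho)(\sqrt{l_k}+\lambda)$ bounds it by $-\lambda\rho$.

For (iii), every $\theta\ge0$ satisfies $\ln\E e^{\theta(v'-w)}\le\theta v'-v'(1-e^{-\theta\bar w})/\bar w\le\theta^2v\bar w/2$.
\end{proof}

For the lower bounds, let $Z$ be binomial with parameters $n$ and $1/2$. The reverse Chernoff bound of \citet{ky} gives $\Pr(Z\le n/2-y)\ge e^{-18y^2/n}$ for $\sqrt{3n/2}\le y\le n/4$. Using monotonicity for smaller $y$, and $\Pr(Z=0)=2^{-n}$ when $n<24$, we obtain
\begin{equation}\label{eq:binom}
\Pr(Z\le n/2-y)=\Pr(Z\ge n/2+y)\ge e^{-27-18y^2/n}\qquad(0\le y\le n/4).
\end{equation}

\section{Proof of Lemma~\ref{lem:run}}\label{app:run}

Write $F=F_n$ and $\eta=\eta_n$, and let $\eta\le\lambda\le\sigma$. We first show that a step of the run from any state $S$, with consumption $a$, satisfies
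\begin{equation}\label{eq:step}
\E\exp\Big(\lambda\big(F(S+g(a))-F(S)+\tfrac\rho8\mathbf 1\{S\text{ is unsafe}\}\big)\Big)\le e^{2\lambda^2}.
\end{equation}
Let $\pi_0=e^{-\eta F(S)}$ and $\pi_\nu=\pi_0e^{\eta S_\nu}$. These weights sum to one. Since $\lambda/\eta\ge1$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
e^{\lambda(F(S+g(a))-F(S))}=\Big(\pi_0+\sum_\nu\pi_\nu e^{\eta g_\nu(a)}\Big)^{\lambda/\eta}
\le\pi_0+\sum_\nu\pi_\nu e^{\lambda g_\nu(a)} .
\end{equation}
The greedy channel minimizes the left side, for all $\lambda$ at once. For a greedy step, we may therefore bound its expectation by that of the right side under any policy.

Under $x^*$, the right side has mean at most $e^{\lambda^2}$, by Lemma~\ref{lem:mgf}(i). This proves \eqref{eq:step} when $S$ is safe, and also when $\lambda\ge\rho/8$.

Now suppose that $S$ is unsafe and $\lambda<\rho/8$. Let $Q=\{k:l_k>0,\ S_{k^-}>0\}$. Call the rows $k^-$ for $k\in Q$ and $k^+$ for $k\notin Q$ \emph{favored}. There are at most $K$ other rows, and each has $S_\nu\le0$. Since $\pi_0<e^{-\Lambda}$, their weights together with $\pi_0$ sum to at most $(K+1)e^{-\Lambda}=1/30$.

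Consider the box whose $k$-th side is
\[
\big[(\sqrt{l_k}+\rho)^2,\ (\sqrt{u_k}+\rho)^2\big]\ \text{ for }k\in Q,\qquad
\big[((\sqrt{l_k}-\rho)^+)^2,\ (\sqrt{u_k}-\rho)^2\big]\ \text{ for }k\notin Q .
\]
Every upper endpoint is at least $(\sqrt{u_k}-\rho)^2$. Every lower endpoint is at most $(\sqrt{l_k}+\rho)^2$, and it is zero if $l_k=0$. By \eqref{eq:kappa} and Lemma~\ref{lem:box}, some policy has its mean $\mu$ in this box.

Under that policy, Lemma~\ref{lem:mgf}(ii) applies to the favored rows. The other rows have $g_\nu(\mu)\le3\rho$, so Lemma~\ref{lem:mgf}(i) applies to them. Put $z=\lambda\rho\le1/8$. Then $\E e^{\lambda g_\nu(a)}$ is at most $e^{-7z/8}\le1-3z/4$ for a favored row, and at most $e^{49z/8}\le1+13z$ for any other row. Hence the right side of \eqref{eq:jensen} has mean at most
\[
1-\tfrac{29}{30}\cdot\tfrac34z+\tfrac{13}{30}z\le1-z/8\le e^{-\lambda\rho/8}.
\]
This completes the proof of \eqref{eq:step}.

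Return to the run from $S$ to $S'$, and let $X=F(S')-F(S)+\rho N/8$. By \eqref{eq:super}, $\E e^{\lambda X}\le e^{8\lambda^2n}$. Lemma~\ref{lem:light} shows that $Y=X^++\sqrt{n\Lambda}$ is $n$-light. The bounds relating $F$ to $\pos\cdot$ give the claimed inequality.

Finally, condition on the request and the draw of one step. Inequality \eqref{eq:step} still holds at all other steps. The exceptional step adds at most $1/\sigma+1/8$ to $X$. This multiplies the bound on $\E e^{\lambda X}$ by at most $e^2\le e^{\lambda^2n}$, and the conclusion follows as before. \qed

\section{Proof of Lemma~\ref{lem:earn}}\label{app:earn}

We first prove the three claims for a single stage $r\ge1$, with $h$-light variables and revenue target $2hv$. Unless stated otherwise, sums over $t$ range over $h<t\le3h$. Let $a_t$ and $w_t$ be the consumption and revenue realized at step $t$.

For the analysis, draw for each $s\le3h$ a channel $i_s^*$ from $x^*$ for the request $j_s$, using independent coins. Let $a_s^*$ and $w_s^*$ be its consumption and revenue. Any assignment of channels to $j_1,\dots,j_t$ can be averaged within types, which gives a policy with the same totals in \eqref{eq:sample}.

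Let $\mathcal G_t$ be generated by the multiset $\{j_1,\dots,j_t\}$ and by the requests and decisions at steps $t+1,\dots,3h$. Then $\mathcal G_t\subseteq\mathcal G_{t-1}$. The later decisions depend on the first $t$ requests only through their multiset. Given $\mathcal G_t$, the request $j_t$ is therefore uniform in that multiset, while $x^t$, $d_t$ and $V_t$ are fixed. It follows that
\begin{equation}\label{eq:back}
\E[g_\nu(a_t)\mid\mathcal G_t]\le d_t/t,\qquad \E[w_t\mid\mathcal G_t]=V_t/t .
\end{equation}

\medskip\noindent\textbf{Step 1: Deviation.}
Let $X_\nu=\sum_t(g_\nu(a_t)-2d_t/t)$. Apply Lemma~\ref{lem:mgf}(i) with \eqref{eq:back}, and then \eqref{eq:super} in reverse time. This gives $\E e^{\lambda X_\nu}\le e^{2h\lambda^2}$ for $0<\lambda\le\sigma$, so $\max_\nu X_\nu^+$ is $h$-light.

The assignment $(i^*_s)$ shows that $d_t\le\sqrt{h\Lambda}+\pos{\sum_{s\le t}g(a_s^*)}$. Hence each $d_t$ is $h$-light, by Lemmas~\ref{lem:mgf}(i) and~\ref{lem:light}. The deviation of the stage is at most $\max_\nu X_\nu^++\frac2h\sum_td_t$. The last sum has $2h$ terms, so this bound is $h$-light by Lemma~\ref{lem:light}(ii).

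\medskip\noindent\textbf{Step 2: A witness for the sample LPs.}
Consider a hypothetical $h$-run from the zero state on $j_1,\dots,j_{3h}$ and one further independent request. It uses the $x^*$-draw from safe states and the greedy channel otherwise. Let $I_s$ indicate that its state after $s$ steps is unsafe, and put $N=\sum_{s=0}^{3h}I_s$. By Lemma~\ref{lem:run}, $\rho N$ is $h$-light, also conditionally on any one pair $(j_s,i_s^*)$. Lemma~\ref{lem:light}(iv) then gives
\begin{equation}\label{eq:N}
\E N\le C\sqrt{h\Lambda}/\rho,\qquad \E[w_s^*N]\le Cv\sqrt{h\Lambda}/\rho .
\end{equation}
If $I_t=0$, the first $t$ decisions of this run have deviation at most $\sqrt{h\Lambda}\le d_t$. They are then feasible for \eqref{eq:sample}, so in all cases
\begin{equation}\label{eq:witness}
V_t\ge(1-I_t)\sum_{s\le t}(1-I_{s-1})w_s^* .
\end{equation}

\medskip\noindent\textbf{Step 3: Expected revenue.}
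By \eqref{eq:witness}, $V_t\ge\sum_{s\le t}(1-I_{s-1}-I_t)w_s^*$. The variable $w_s^*$ has mean $v$ and is independent of $I_{s-1}$. Using \eqref{eq:back}, $t>h$ and \eqref{eq:N}, we get
\[
\E\sum_tw_t=\sum_t\frac{\E V_t}t
\ge2hv-2v\,\E N-\frac1h\sum_{s\le3h}\E[w_s^*N]
\ge2hv-Cv\sqrt{h\Lambda}/\rho .
\]

\medskip\noindent\textbf{Step 4: Tail of the revenue.}
Define
\[
v_t=\min\{v,V_t/t\},\qquad Z=\sum_t(v_t-w_t),\qquad Z_t=\sum_{s\le t}(1-I_{s-1})(v-w_s^*).
\]
Apply Lemma~\ref{lem:mgf}(iii) and \eqref{eq:super}, in reverse time for $Z$ and in forward time for $Z_t$. With Lemma~\ref{lem:light}(i), this shows that $Z^+/\sqrt{v\bar w}$ and every $Z_t^+/\sqrt{v\bar w}$ are $h$-light.

When $I_t=0$, \eqref{eq:witness} gives $V_t\ge v(t-N)-Z_t$. Hence $v-v_t\le vI_t+(vN+Z_t^+)/h$ in all cases. Summing over $t$,
\[
2hv-\sum_tw_t\le3vN+\frac1h\sum_tZ_t^++Z^+ .
\]
After division by $\chi$, the right side is $h$-light by Lemma~\ref{lem:light}(ii).

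\medskip\noindent\textbf{Step 5: Combining the stages.}
Stage $0$ has $n_0$-light deviation by Lemma~\ref{lem:run}. Its revenue shortfall is at most $n_0v\le v\sqrt{2n_0\Lambda}/\rho$. Thus it satisfies all three claims with $h=n_0$.

Over all stages, $\sum\sqrt h\le C\sqrt m$, which gives the expectation bound. The decisions in stage $r$ depend only on its own coins and on the requests of stages $r-1$ and $r$. So the even stages are mutually independent, and so are the odd stages. The total deviation is at most the sum of the stage deviations. Apply Lemma~\ref{lem:light}(iii) to each parity class, and add the two classes by Lemma~\ref{lem:light}(ii). \qed

\section{Proof of Theorem~\ref{thm:steer}}\label{app:steer}

Number the rounds $r=1,\dots,\tau$, where possibly $\tau=0$. Round $r$ starts with $n_r$ remaining requests, runs $\mathrm{Earn}(m_r)$ with revenue $R_r$, and takes $N_r$ repair steps. Let $n_{\tau+1}<2n_0$ be the number of requests left after the last round.

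Consecutive admissible numbers differ by a factor of at most three, so $m_r>n_r/6$. Therefore
\begin{equation}\label{eq:geom}
n_{r+1}\le\tfrac56n_r,\qquad\sum_{r\le\tau}\sqrt{n_r}\le12\sqrt T .
\end{equation}
Let $f_r$ be the value of $\pos S$ after $r-1$ rounds, and let $f=\sqrt T\,\Viol$ be its final value. The repair in round $r$ is an $n_r$-run in which every step starts from an unsafe state. The last line of the algorithm is an $n_0$-run. Lemmas~\ref{lem:run} and~\ref{lem:earn} give
\begin{equation}\label{eq:round}
f_1=0,\qquad f_{r+1}+\rho N_r/8\le f_r+Y_r,\qquad f\le f_{\tau+1}+Y_{\rm end}.
\end{equation}
Here $Y_r\ge0$ is $n_r$-light given the history before round $r$, and $Y_{\rm end}\ge0$ is $n_0$-light given all the rounds.

\medskip\noindent\textbf{Step 1: Revenue.}
Summing \eqref{eq:round} gives $\sum_rN_r\le\frac8\rho\sum_rY_r$. Also $n_{\tau+1}\le\sqrt{2n_0T}\le2\sqrt{T\Lambda}/\rho$. Since $T=\sum_r(m_r+N_r)+n_{\tau+1}$ and revenues are nonnegative,
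\[
W_0-R\le\sum_{r\le\tau}(m_rv-R_r)+\frac{8v}\rho\sum_{r\le\tau}Y_r+\frac{2v}\rho\sqrt{T\Lambda}.
\]
Take conditional expectations round by round, using Lemma~\ref{lem:earn}, Lemma~\ref{lem:light}(iv) and \eqref{eq:geom}. We get $\E[W_0-R]\le Cv\sqrt{T\Lambda}/\rho=CW_0\sqrt\Lambda/\kappa$, which proves (ii).

By Lemma~\ref{lem:light}(ii) and (iii), the same display shows that $(W_0-R)/\chi$ is $T$-light. Note that $\chi\sqrt T=W_0/\kappa+\sqrt{\bar wW_0}$. If $\ln(1/\delta)\le\kappa^2$, then $\ln(1/\delta)\le\sigma^2T$, and (iii) follows from Lemma~\ref{lem:light}(iv). Otherwise (iii) is trivial for $C\ge1$.

\medskip\noindent\textbf{Step 2: A pathwise bound on the violation.}
Call round $r$ \emph{quick} if $N_r\le n_r/4$. A quick round leaves $n_{r+1}\ge n_r/4>0$ requests, so its repair ended in a safe state. Hence
\[
f_{r+1}\le\sqrt{n_r\Lambda}\le2\sqrt{n_{r+1}\Lambda}.
\]
Any other round has $f_{r+1}\le f_r+Y_r-\rho n_r/32$ by \eqref{eq:round}. Let $s$ be one more than the index of the last quick round, with $s=1$ if there is none. Then
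\[
f_{\tau+1}\le2\sqrt{n_s\Lambda}+\sum_{r=s}^\tau\big(Y_r-\rho n_r/32\big).
\]
Put $Y_r'=Y_r+2\sqrt{n_r\Lambda}$ and $Y'_{\rm end}=Y_{\rm end}+2\sqrt{2n_0\Lambda}$. Whatever the value of $s\le\tau+1$, we obtain
\begin{equation}\label{eq:path}
f\le\sum_{r\le\tau}\big(Y_r'-\rho n_r/32\big)^++Y'_{\rm end}.
\end{equation}

\medskip\noindent\textbf{Step 3: The exponential moment.}
Let $D\ge1$ be a common absolute lightness constant for the primed variables, and set $\lambda=\rho/(128D)\le\sigma$. Multiplied by $\lambda/D$, the $r$-th term of \eqref{eq:path} is $X_r=(\lambda Y'_r/D-4\lambda^2n_r)^+$. The expectations in the following three cases are conditional on the past.
\begin{itemize}
\item If $\lambda^2n_r\le\Lambda$, we use $X_r\le\lambda Y'_r/D$ to get $\ln\E e^{X_r}\le\psi_{n_r}(\lambda)\le2\lambda\sqrt{n_r\Lambda}$. By the geometric decay in \eqref{eq:geom}, these bounds sum to at most $24\Lambda$.
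\item If $\lambda^2n_r>\Lambda$, then $\psi_{n_r}(\lambda)\le2\lambda^2n_r$. So $\E e^{X_r}\le1+e^{-2\lambda^2n_r}$ and $\ln\E e^{X_r}\le1/(\lambda^2n_r)$. These bounds sum to at most $6/\Lambda\le2$.
\item The last term has $\ln\E e^{\lambda Y'_{\rm end}/D}\le\psi_{n_0}(\sigma)\le4\Lambda$.
\end{itemize}
By \eqref{eq:super}, $\E e^{\lambda f/D}\le e^{30\Lambda}\le(2K)^{180}$. Jensen's inequality gives $\E e^{c\rho f}\le2K$. Since $\rho f=\kappa\Viol$, Markov's inequality proves (i). \qed

\section{Proof of Theorem~\ref{thm:main} and Its Corollaries}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:steer} to the narrowed instance, whose steering margin is at least $\kappa/2$. If its violation is at most $b$, then
\[
A_k\le U_k^b+b\sqrt{U_k^b}=\sqrt{U_k^bU_k}\le U_k,\qquad
A_k\ge L_k^b-b\sqrt{L_k^b}=\sqrt{L_k^bL_k}\ge L_k .
\]
This proves (i). Parts (ii) and (iii) follow from the corresponding parts of Theorem~\ref{thm:steer} and the two bounds of Lemma~\ref{lem:sens}.
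\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:delta}]
For large enough $C$, both choices satisfy $b\le\frac12\min\{\kappa,\omega\}$ and $c_0\kappa b\ge\ln(2K/\delta)$. Apply Theorem~\ref{thm:main}. For the first choice, also use $\ln(2K)/\kappa^2\le\sqrt{\ln(2K)}/\kappa$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
Since $\xi^*\le1$, we have $\varepsilon\le1/8$. Proposition~\ref{prop:compare} gives $b\le\frac12\min\{\kappa,\omega\}$ and $b/\kappa\le4\varepsilon/\xi^*$. For $c\le c_0/8$, it also gives
\[
c_0\kappa b\ge c_0\xi^*\varepsilon B/4\ge2(\xi^*/\varepsilon)\ln(K/\varepsilon).
\]
So the infeasibility probability is at most $2K(\varepsilon/K)^{2\xi^*/\varepsilon}\le(\varepsilon/K)^{\xi^*/\varepsilon}\le\varepsilon/2$. Finally,
\[
\Big(\frac1\kappa+\sqrt{\frac{\bar w}{W_0}}\Big)\sqrt{\ln\frac{4K}\varepsilon}
\le\frac{5\sqrt\gamma}{\xi^*}\sqrt{2\ln\frac K\varepsilon}\le\frac{C\varepsilon}{\xi^*}.
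\]
Now apply Theorem~\ref{thm:main}(ii), and Theorem~\ref{thm:main}(iii) with $\delta=\varepsilon/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lb}}\label{app:lb}

A request is a uniform vector $\zeta\in\{0,1\}^K$. There are two channels besides $\perp$. \emph{Sell} earns $1$ and consumes $(1-\xi)\zeta$. \emph{Boost} earns $0$ and consumes $(1-\xi)\zeta+\xi\mathbf 1$. Set $L_k=(1-\xi)T/2$ and $U_k=T$.

Always selling is feasible in \eqref{eq:lp}, so $W_0=T$ and $\gamma=1/T$. Always boosting maximizes every mean consumption. It stays at least $\sqrt T/4$ below every upper bound on the square-root scale. Hence $\xi^*=\xi$, $\omega\ge\sqrt T/4$, and
\[
\kappa=\sqrt T\Big(\sqrt{\tfrac{1+\xi}2}-\sqrt{\tfrac{1-\xi}2}\Big)\in\big[\xi\sqrt{T/2},\ \xi\sqrt T\big].
\]
Let $N=T-R$ count the requests that are not sold, and let $Z_k=\sum_{t\le T}\zeta_{tk}$. On every sample path,
\begin{equation}\label{eq:lbA}
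A_k\le L_k+(1-\xi)(Z_k-T/2)+\xi N .
\end{equation}

\medskip\noindent\textbf{Step 1.}
Let $y=\sqrt{T\ln(2K)/18}\le T/4$. By \eqref{eq:binom} and independence, some $k$ has $Z_k\le T/2-y$ with probability at least $1-(1-e^{-27}/(2K))^K\ge e^{-28}$. With probability at least $e^{-29}$, this happens and the outcome is feasible. Then \eqref{eq:lbA} forces $N\ge y/(2\xi)$. Thus $\E N\ge c\sqrt{T\ln(2K)}/\xi$.

\medskip\noindent\textbf{Step 2.}
Let $n=\lfloor\ln(1/\delta)/(400\xi^2)\rfloor$, so that $1\le n<T$. Suppose that $\E N\le n/4$. Consider the event that, among the first $T-n$ requests, at most $n$ are not sold and at most half have $\zeta_{t1}=1$. By Markov's inequality and symmetry, it has probability at least $1/4$.

Independently of this event, at most $n/2-3\xi n$ of the last $n$ requests have $\zeta_{t1}=1$ with probability at least $e^{-27-162\xi^2n}\ge e^{-27}\sqrt\delta$. If both events occur, then $N\le2n$, and \eqref{eq:lbA} gives
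\[
A_1\le L_1-3(1-\xi)\xi n+2\xi n<L_1 .
\]
Hence $\delta\ge e^{-29}\sqrt\delta$, which contradicts $\delta\le e^{-60}$. Therefore $\E N>n/4\ge c\ln(1/\delta)/\xi^2$.

Averaging the two bounds on $\E N$ and dividing by $W_0=T$ proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:window}}\label{app:window}

The resources are $0,1,\dots,K$, and a request is a uniform vector $\zeta\in\{0,1\}^K$. Besides $\perp$, there is a channel for each $y\in\{0,1\}^K$. It earns $1$, and it consumes $1$ of resource $0$ and $(1-\xi)\zeta_k+\xi y_k$ of each resource $k\ge1$. We say that a request is \emph{accepted} if it is not sent to $\perp$. Put
\[
n=\Big\lfloor\frac{\ln K}{288\xi^2}\Big\rfloor,\qquad L_0=\frac T2,\qquad L_k=\frac T4\ \ (k\ge1),\qquad U_k=L_k+\xi n\ \ (k\ge0).
\]
For large $K$, we have $1\le n\le T/4$.

\medskip\noindent\textbf{Step 1: Parameters.}
Given $H$, accept with probability $(1-\xi/4)/2$ if $0\in H$, and with probability $(1+\xi/4)/2$ otherwise. Use the channel with $y_k=\mathbf 1\{k\notin H\}$. Then $\mu_k\le(1-\xi/4)l_k$ on $H$ and $\mu_k\ge(1+\xi/4)l_k$ off $H$. Since $l_k\ge1/4$, this gives $\kappa\ge\xi\sqrt T/20$. Also $\omega\ge\xi n/(2\sqrt T)$, so $\kappa\omega\ge\xi^2n/40\ge c\ln K$.

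\medskip\noindent\textbf{Step 2: Feasibility in hindsight.}
Accept the first $T/2$ requests, and let $Z_k$ be the sum of their $k$-th coordinates. By Hoeffding's inequality, $|Z_k-T/4|\le\xi T/4$ for all $k$ with probability at least $1-2Ke^{-\xi^2T/4}\ge0.99$. In that case, the deficit $T/4-(1-\xi)Z_k$ lies in $[0,\xi T/2]$. Setting $y_k=1$ on a suitable number of accepted requests covers it with excess less than $\xi\le\xi n$. This can be done separately for each $k$.

\medskip\noindent\textbf{Step 3: Online algorithms.}
An algorithm that never accepts $T/2-n$ requests is infeasible. Otherwise, condition on the history up to its $(T/2-n)$-th acceptance. The later requests are still independent and uniform. Resource $0$ forces the set $Q$ of later acceptance times to have size $q\in[n,2n]$.

Fix any such set $Q$. Whatever channels are used, feasibility for a resource $k\ge1$ requires $\sum_{t\in Q}\zeta_{tk}$ to lie in a fixed interval of length
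\[
\frac{\xi n+\xi q}{1-\xi}<4\xi q .
\]
This interval misses one of the two tails at distance $2\xi q$ from $q/2$. By \eqref{eq:binom}, the requirement fails with probability at least $e^{-27-72\xi^2q}\ge e^{-27}K^{-1/2}$, independently over $k$.

There are at most $(T+1)^{2n}$ sets $Q$. By a union bound, the algorithm is feasible with probability at most
\[
\exp\big(2n\ln(T+1)-e^{-27}\sqrt K\big).
\]
Since $n\ln(T+1)=O(K^{3/8}\ln K)$, this is below $0.01$ for large $K$. \qed

\end{document}
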